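# Necessary and Sufficient Conditions for the Consistency of a Constrained Discriminant Model with Estimated Posterior Probabilities

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Constrained discrimination maximizes the probability of correct classification under limits on the intergroup errors, reserving judgment when necessary. Brooks and Lee studied the consistency of a mixed integer program for this problem when the posterior probabilities are known, and asked when consistency survives their estimation. We answer with necessary and sufficient conditions. Once ties are removed, every strongly $L_1$-consistent estimate from a separate sample makes the program strongly consistent, for every distribution and all positive limits. Our main result is the converse. For three or more groups and a nondegenerate distribution, consistency at all positive limits forces the estimate to converge to the true posterior probabilities, however the parameters of the rule are chosen. For two groups the exact condition is weaker: the estimate must rank the observations correctly in the limit.

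Keywords: constrained discriminant analysis, reserved judgment, consistency, posterior probability estimation, rigidity.

## 2 Introduction

A classification rule with a small total error can still confuse a particular pair of groups too often. One remedy is to limit each kind of error separately and to let the rule withhold a decision. Anderson [1] describes the best rules of this kind. They compare linear combinations of the group densities, with one multiplier for each limit. Gallagher, Lee, and Patterson [7] fit the multipliers by a mixed integer program, (DAMIP), and a linear programming approximation appears in [12].

Brooks and Lee [2, Theorem 4.4] state that (DAMIP) is universally strongly consistent when the priors and group densities are known. In applications these are estimated, and [2] closes by asking under what conditions the method is then consistent.

Sufficient conditions are known for other methods. For two groups, Scott and Nowak [16] obtain universal consistency under one error limit, while Lei [13] and Kalan, Deng, and Hamidi [10] give rates under two limits with abstention. For several groups, Narasimhan et al. [15] prove the consistency of randomized mixtures of plug-in rules. Tian and Feng [17] prove strong consistency under strong duality and further regularity assumptions. Xian and Zhao [18] and Chzhen, Hebiri, and Taturyan [3] give finite-sample bounds for perturbed or smoothed plug-in rules.

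The plug-in results show that an accurate estimate is enough, but not that it is needed. The distinction matters for (DAMIP), which for $G$ groups refits $G(G-1)$ multipliers to labeled data and so can correct some errors in its input.

This work determines which errors can be corrected. Theorem 4.4 removes the assumption that the Bayes rule is known. It also deals with ties, which can defeat the statement in [2]. Theorem 5.7, the main result, shows that consistency at all positive limits is equivalent to

- $L_1$-consistency of the estimated posterior probabilities, if $G\ge3$ and the distribution is nondegenerate;
- consistency of the induced ranking, if $G=2$.

To our knowledge, no such converse was known for $G\ge3$.

Sufficiency rests on duality and VC theory. Ties are removed by a perturbation, as in [18], and the attributes supply the randomness, in the spirit of [6]. For two groups, the passage from ranking to thresholded classification follows an idea of Narasimhan and Agarwal [14]. The converse for $G\ge3$ is an asymptotic relative of the fundamental theorem of projective geometry. The closest result we know is the rigidity theorem of Goaoc et al. [8] for planar measures with the same limit of order types. Here the dimension is arbitrary, only certain hyperplanes are available, and the estimates may degenerate, so we give a direct proof. One step adapts the uniqueness argument of additive conjoint measurement [11].

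The rest of this section fixes notation. Section 3 describes the model. Sections 4 and 5 prove sufficiency and necessity, and Section 6 applies them to the settings simulated in [2].

### 2.1 Anderson Optimal Rule

Let $(X,Y)\in\mathbb R^d\times\{1,\dots,G\}$, with $G\ge2$. The posterior vector $\eta(x)$, with coordinates $\eta_g(x)=P\{Y=g\mid X=x\}$, lies in the probability simplex $\Delta\subset\mathbb R^G$. We write $|\cdot|$ for the $\ell_1$ norm, $e_g$ for the unit vectors, and $\mathbf 1$ for the vector of ones.

A rule $\phi$ takes action $g\in\{0,\dots,G\}$ with probability $\phi(g|x)$, where action $0$ reserves judgment. Its benefit and errors are
$$B(\phi)=E\sum_{g\ge1}\phi(g|X)\eta_g(X),\qquad M^{hg}(\phi)=E\,\phi(g|X)\eta_h(X)\quad(h\ne g;\ h,g\ge1).$$
For limits $\alpha=(\alpha_{hg})\ge0$, let $B^\dagger(\alpha)$ be the largest benefit subject to $M(\phi)\le\alpha$. We call $\alpha$ *positive* if all its entries are positive.

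The rules form a weak\* compact subset of $L_\infty$, on which $B$ and $M$ are continuous. Hence the maximum is attained, and the first of the following relations holds:
$$\lim_{t\downarrow0}B^\dagger(\alpha+t)=B^\dagger(\alpha),\qquad B^\dagger((1-\theta)\alpha)\ge(1-\theta)B^\dagger(\alpha)\quad(0\le\theta\le1).\tag{1}$$
The second follows by overriding an optimal rule with action $0$ with probability $\theta$. Guessing with a small probability shows that $B^\dagger(\alpha)>0$ for positive $\alpha$.

Data-dependent rules and estimates are always evaluated on a new observation, with the training data held fixed.

**Definition 2.1.** Rules $\phi_n$ are *strongly consistent at $\alpha$* if, almost surely, $B(\phi_n)\to B^\dagger(\alpha)$ and $\limsup_n M^{hg}(\phi_n)\le\alpha_{hg}$ for all $h\ne g$.

### 2.2 VC Theory

Let $s(\mathcal A,n)$ be the largest number of subsets that a class of sets $\mathcal A$ picks out of $n$ points.

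**Theorem 2.1** (Vapnik and Chervonenkis; [5, Theorem 12.5]). *If $\nu_n$ is the empirical measure of $n$ independent observations from $\nu$, then*
$$P\Big\{\sup_{A\in\mathcal A}|\nu_n(A)-\nu(A)|>\epsilon\Big\}\le8s(\mathcal A,n)\exp(-n\epsilon^2/32).$$

## 3 The Model with Estimated Posterior Probabilities

An *input* is a measurable map $W:\mathbb R^d\to\Delta$. Its error is $\mathcal E(W)=E|W(X)-\eta(X)|$. We often omit the argument $X$.

For multipliers $\Lambda=(\lambda_{hg})\ge0$, put
$$\ell^0=0,\qquad \ell^g=e_g-\sum_{h\ne g}\lambda_{hg}e_h .$$
The rule $\phi_{\Lambda,W}$ takes the smallest action $g$ that maximizes $\ell^g\cdot W(x)$. Let $\mathcal C(W)$ be the class of these rules. Given an i.i.d. sample $D_n$ of size $n$, let $\widehat B_n$ and $\widehat M_n^{hg}$ be the sample proportions corresponding to $B$ and $M^{hg}$. The model is
$$\max_{\phi\in\mathcal C(W)}\widehat B_n(\phi)\quad\text{subject to}\quad\widehat M_n^{hg}(\phi)\le\alpha_{hg},\quad h\ne g.\tag{DAMIP}$$
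Let $\phi_n$ be any solution, or the rule that always reserves judgment if there is none. For $W=\eta$ this is the problem in [2, Section 3], after the multipliers are rescaled.

Ties cannot be ignored, even when $W=\eta$. Let $G=2$, let $X$ be uniform on $[0,1]$, let $Y$ be an independent fair label, and set both limits to $1/4$. Allocating half of the interval to each group is feasible and has benefit $1/2$. However, every rule in $\mathcal C(\eta)$ is constant, so (DAMIP) eventually reserves every observation. Theorem 4.4 of [2] therefore needs a regularity assumption or a small change of input. We change the input.

**Definition 3.1.** An input $W$ is *tie-free* if, for every $c\in\mathbb R^G$,
$$P\{c\cdot W=0\text{ and }c_gW_g\ne0\text{ for some }g\}=0 .$$

Fix a function $\xi(X)\in[0,1]$ whose law has no atoms. If $X$ has a density, as in [2], the logistic function of its first coordinate will do. In general, append an independent uniform coordinate to $X$ and use that. This changes neither $\eta$ nor $B^\dagger$.

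**Lemma 3.1.** *For an input $\hat\eta$, let $k_g=\lceil n\hat\eta_g\rceil(1+\xi^g/n)$, where $\xi^g$ is the $g$th power of $\xi$, and let $W=k/|k|$. Then $W$ is tie-free, has the same zero coordinates as $\hat\eta$, and satisfies $|W-\hat\eta|\le4G/n$.*

*Proof.* The vector $(\lceil n\hat\eta_g\rceil)$ takes finitely many values $(j_g)$. If some $c_gj_g\neq0$, then $\sum_gc_gj_g(1+\xi^g/n)$ is a nonzero polynomial in $\xi$, so it vanishes with probability zero. The claim about zeros is immediate. Finally, $k=n\hat\eta+r$ with $0\le r_g\le2$, so $|W-\hat\eta|\le2|r|/(n+|r|)\le4G/n$. □

## 4 Sufficient Conditions for Consistency

For $n\ge2$ and $0<\delta<1$, put
$$\epsilon_n=\Big(\frac{32}{n}\big[G(G-1)\log(9n)+\log(8G^2/\delta)\big]\Big)^{1/2}.$$

**Lemma 4.1.** *For a fixed input $W$, with probability at least $1-\delta$, every $\phi\in\mathcal C(W)$ satisfies $|\widehat B_n(\phi)-B(\phi)|\le\epsilon_n$ and $|\widehat M_n^{hg}(\phi)-M^{hg}(\phi)|\le\epsilon_n$ for all $h\ne g$.*

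*Proof.* The actions at $n$ points are determined by the signs of $N=nG(G+1)/2$ affine functions of the $m=G(G-1)$ multipliers. An arrangement of $N\ge m$ hyperplanes in $\mathbb R^m$ has at most
$$\sum_{i\le m}2^i\binom Ni\le(2eN/m)^m\le(9n)^m$$
faces. Apply Theorem 2.1 to the $m+1\le G^2$ classes of events involved. □

Let $B_W$ and $M_W^{hg}$ be defined like $B$ and $M^{hg}$, with $W$ in place of $\eta$. Since $|W_g-\eta_g|\le|W-\eta|/2$, every rule satisfies
$$|B_W-B|\le\mathcal E(W)/2,\qquad|M_W^{hg}-M^{hg}|\le\mathcal E(W)/2.\tag{2}$$

**Lemma 4.2.** *Let $W$ be tie-free and $\beta\ge0$. Some pointwise limit $\phi^\circ$ of a sequence in $\mathcal C(W)$ maximizes $B_W$ among all rules with $M_W\le\beta$. If $\beta$ is positive, we may take $\phi^\circ\in\mathcal C(W)$.*

*Proof.* Call $g\ge1$ *available* at $x$ if $W_g(x)>0$ and $W_h(x)=0$ whenever $\beta_{hg}=0$. Action $0$ is always available. Set $\lambda_{hg}=0$ when $\beta_{hg}=0$, and consider the following function of the other multipliers:
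$$\Psi(\Lambda)=E\max_{g\text{ available}}\ell^g\cdot W+\sum\lambda_{hg}\beta_{hg}.$$
It is continuous and at least $\sum\lambda_{hg}\beta_{hg}$, so it has a minimizer $\Lambda$ on the nonnegative orthant. Let $\phi^\circ$ take the smallest available maximizing action for this $\Lambda$.

If $g\ge1$ and $k\ne g$ are available, then $(\ell^g-\ell^k)_gW_g>0$. Because $W$ is tie-free, the maximizing action is almost surely unique. By dominated convergence, $\Psi$ has partial derivatives $\beta_{hg}-M_W^{hg}(\phi^\circ)$ at $\Lambda$. They are nonnegative, and they vanish where $\lambda_{hg}>0$. Availability gives $M_W^{hg}(\phi^\circ)=0$ where $\beta_{hg}=0$. Thus $\phi^\circ$ is feasible and $B_W(\phi^\circ)=\Psi(\Lambda)$.

Any feasible $\phi$ almost surely uses only available actions and actions with $W_g=0$. The latter have $\ell^g\cdot W\le0$. Hence
$$B_W(\phi)\le B_W(\phi)+\sum\lambda_{hg}\big(\beta_{hg}-M_W^{hg}(\phi)\big)\le\Psi(\Lambda).$$

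Finally, let the multipliers with $\beta_{hg}=0$ tend to infinity. At each $x$ the available scores are unchanged, and the others are eventually at most zero. The resulting members of $\mathcal C(W)$ therefore eventually agree with $\phi^\circ$ at $x$. No limit is needed when $\beta$ is positive. □

Call $\alpha$ *admissible* for $W$ if the events $\{W_h=0\}$ and $\{\eta_h=0\}$ agree almost surely whenever $\alpha_{hg}=0$ for some $g$. Positive limits are always admissible. Let $\alpha_*$ be the minimum of $1$ and the positive entries of $\alpha$.

**Theorem 4.3.** *Let $W$ be tie-free and independent of $D_n$. With probability at least $1-\delta$, simultaneously for all admissible $\alpha$ and all choices of $\phi_n$,*
$$M^{hg}(\phi_n)\le\alpha_{hg}+\epsilon_n,\qquad B^\dagger(\alpha)-B(\phi_n)\le\frac{3(\mathcal E(W)+\epsilon_n)}{\alpha_*}.$$

*Proof.* Condition on $W$ and work on the event of Lemma 4.1, which gives the first inequality. Write $\mathcal E=\mathcal E(W)$ and $\theta=(\mathcal E+\epsilon_n)/\alpha_*$. We may assume $\theta<1$.

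Put $\beta_{hg}=\alpha_{hg}-\mathcal E/2-\epsilon_n>0$ where $\alpha_{hg}>0$, and $\beta_{hg}=0$ elsewhere. Let $\psi$ be optimal for the limits $(1-\theta)\alpha$. By (2) and admissibility, $M_W(\psi)\le\beta$. So (1) and (2) show that the rule of Lemma 4.2 satisfies
$$B(\phi^\circ)\ge B(\psi)-\mathcal E\ge B^\dagger(\alpha)-\theta-\mathcal E .$$

The bounds of Lemma 4.1 pass to the pointwise limit $\phi^\circ$. Where $\alpha_{hg}>0$, they give $\widehat M_n^{hg}(\phi^\circ)\le\beta_{hg}+\mathcal E/2+\epsilon_n=\alpha_{hg}$. Where $\alpha_{hg}=0$, the rule $\phi^\circ$ takes action $g$ only on $\{W_h=0\}$, which almost surely contains no observation from group $h$.

On the sample, $\phi^\circ$ agrees with a member of $\mathcal C(W)$, and that member is feasible for (DAMIP). Therefore $B(\phi_n)\ge B(\phi^\circ)-2\epsilon_n\ge B^\dagger(\alpha)-3\theta$. □

**Theorem 4.4.** *Let the distribution of $(X,Y)$ be arbitrary. Let $W_n$ be tie-free and independent of $D_n$, with $\mathcal E(W_n)\to0$ almost surely. Then (DAMIP) is strongly consistent at every $\alpha$ that is admissible for all $W_n$. In particular, after the adjustment of Lemma 3.1:*

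*(a) the true posterior vector gives universal strong consistency at all limits $\alpha\ge0$;*

*(b) a histogram estimate from a second sample gives universal strong consistency at all positive limits, with no knowledge of the distribution.*

*Proof.* Apply Theorem 4.3 with $\delta=n^{-2}$ and the Borel–Cantelli lemma. This gives the error limits and $\liminf B(\phi_n)\ge B^\dagger(\alpha)$. Eventually $B(\phi_n)\le B^\dagger(\alpha+\epsilon_n)$, so (1) gives convergence. Part (a) follows because Lemma 3.1 preserves zeros.

For (b), take $n$ further observations and cubes of side $b_n$, with $b_n\to0$ and $nb_n^d\to\infty$. For a bounded response, the $L_1$ error of the histogram regression estimate tends to zero almost surely under every distribution [9, Theorem 23.1]. Apply this to each group indicator. Using $\mathbf 1/G$ in place of zero on empty cells at most doubles the error. □

The integer program in [2] scales its limits by the group sizes $n_h$, which amounts to using the limits $\alpha_{hg}n_h/n$. Theorem 4.3 covers this case because it is simultaneous in $\alpha$.

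For continuously distributed posteriors, the second sample and the adjustment can both be dropped.

**Proposition 4.5.** *Suppose $P\{c\cdot\eta=0\}=0$ for all $c\ne0$. Let $W_n$ depend on $D_n$ in any way. If $\mathcal E(W_n)\to0$ and $n^{-1}\sum_j|W_n(X_j)-\eta(X_j)|\to0$ almost surely, then (DAMIP) is strongly consistent at all positive limits.*

*Proof.* By compactness, $\sup_{\|c\|_\infty=1}P\{|c\cdot\eta|\le t\}\to0$ as $t\downarrow0$. Suppose $\phi_{\Lambda,\eta}$ and $\phi_{\Lambda,W_n}$ take different actions $g$ and $k$. Then $c=(\ell^g-\ell^k)/\|\ell^g-\ell^k\|_\infty$ satisfies $c\cdot\eta\ge0\ge c\cdot W_n$. So the rules differ only on $\{|W_n-\eta|>t\}$ and on at most $G^2$ slabs $\{|c\cdot\eta|\le t\}$.

Slabs form a VC class. Hence both the true and the empirical probability of disagreement tend to zero almost surely, uniformly in $\Lambda$. With Lemma 4.1 for $\eta$, this gives uniform convergence of $\widehat B_n-B$ and $\widehat M_n-M$ to zero on $\mathcal C(W_n)$.

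Take $\Lambda$ from Lemma 4.2 for $\eta$ and $\beta=(1-\theta)\alpha$, where $0<\theta<1$. Then $\phi_{\Lambda,W_n}$ is eventually feasible, so $\liminf B(\phi_n)\ge(1-\theta)B^\dagger(\alpha)$. Let $\theta\downarrow0$ and conclude as in Theorem 4.4. □

## 5 Necessary Conditions for Consistency

Write $V=\eta(X)$. Subsets of $\Delta$ are called open if they are open in the hyperplane $\{v:\mathbf 1\cdot v=1\}$.

**Definition 5.1.** The distribution is *nondegenerate* if the support of $V$ contains a nonempty open set $O$, and $V$ is almost surely not a vertex of $\Delta$.

The set $O$ may be arbitrarily small, and $V$ need not have a density. Some such condition is required. If $V$ is always a vertex, the wrong input $(\eta+\mathbf 1/G)/2$ classifies perfectly with $\Lambda=0$.

**Definition 5.2.** A nonrandom sequence of inputs $W_n$ is *adequate* if, for every positive rational $\alpha$, there are rules $\psi_n\in\mathcal C(W_n)$ with $\liminf B(\psi_n)\ge B^\dagger(\alpha)$ and $\limsup M(\psi_n)\le\alpha$ entrywise.

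The rules $\psi_n$ may be chosen with full knowledge of the distribution.

**Lemma 5.1.** *If $(W_n)$ is adequate, then for every $\Lambda$ there are $\Lambda_n$ with*
$$P\{g\mapsto\ell^g\cdot V\text{ has a unique maximizer, and }\phi_{\Lambda_n,W_n}\ne\phi_{\Lambda,\eta}\}\to0 .$$

*Proof.* Let $\phi^*=\phi_{\Lambda,\eta}$. For a deterministic rule $\phi$, put
$$R(\phi)=E\big[\max_g\ell^g\cdot V-\ell^{\phi(X)}\cdot V\big]=B(\phi^*)-B(\phi)+\sum\lambda_{hg}\big(M^{hg}(\phi)-M^{hg}(\phi^*)\big).$$
Given $t>0$, choose a rational $\alpha$ with $M(\phi^*)<\alpha\le M(\phi^*)+t$. Since $B^\dagger(\alpha)\ge B(\phi^*)$, adequacy gives $\limsup_n\inf_{\mathcal C(W_n)}R\le t\sum\lambda_{hg}$. So there are $\Lambda_n$ with $R_n=R(\phi_{\Lambda_n,W_n})\to0$.

Let $J$ be the gap between the two largest scores $\ell^g\cdot V$. The probability in the statement is at most $P\{0<J\le t\}+R_n/t$. Let $n\to\infty$ and then $t\downarrow0$. □

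In Sections 5.1 and 5.2 we assume that $G\ge3$, the distribution is nondegenerate, and $(W_n)$ is adequate. We recover $V$ from $W_n$ first up to a linear map, then up to a diagonal map, and then exactly.

### 5.1 Recovering Half-Spaces

For random vectors $(U,U_n)$, say that a sequence $c_n$ *tracks* $c$ if
$$P\{c\cdot U\ne0,\ \operatorname{sgn}(c_n\cdot U_n)\ne\operatorname{sgn}(c\cdot U)\}\to0 .$$
We use three elementary facts.

**(F1)** Suppose finitely many vectors $c$ are tracked, and none of the $c\cdot U$ vanishes on some event of positive probability. Then, for large $n$, all the tracked signs are correct at some point of that event. This remains true after events of vanishing probability are removed.

**(F2)** For a fixed set $K$, the vectors tracked by sequences in $K$ form a closed set. Indeed, $c$ is so tracked exactly when the infimum over $K$ of the displayed probability tends to zero. Also, $P\{c\cdot U\ne0,\ \operatorname{sgn}(c'\cdot U)\ne\operatorname{sgn}(c\cdot U)\}\to0$ as $c'\to c$.

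**(F3)** Let $a\cdot v$ take both signs on an open convex set $N\subset O$, and let $Z_n\to V$ in probability on $\{V\in N\}$. If $c_n\ne0$ and $P\{V\in N,\ (a\cdot V)(c_n\cdot Z_n)<0\}\to0$, then $c_n/|c_n|\to a/|a|$. To see this, let $c$ be a limit point. As $N$ lies in the support of $V$, we have $(a\cdot v)(c\cdot v)\ge0$ throughout $N$. So $c$ vanishes on $N\cap a^\perp$, which spans $a^\perp$, and $c$ is a positive multiple of $a$.

Let $A_g=\{a:a_g>0,\ a_h<0\text{ for }h\ne g\}$ and $A=\bigcup_gA_g$.

**Lemma 5.2.** *For $(V,W_n)$, every $a\in A_g$ is tracked by a sequence in $A_g$.*

*Proof.* Scale so that $a_g=1$. Choose $\Lambda$ with $\ell^g=a$ and all other multipliers equal to $L>0$. On the event $\{\max_kV_k<L/(1+L),\ a\cdot V\ne0\}$, the unique maximizer is $g$ if $a\cdot V>0$, and $0$ otherwise.

Let $\ell_n^g$ come from Lemma 5.1. Action $g$ implies $\ell_n^g\cdot W_n>0$, and action $0$ implies $\ell_n^g\cdot W_n\le0$. Choose $t_n\in(0,1)$ with $P\{0<\ell_n^g\cdot W_n\le t_n\}\le1/n$. Then $\ell_n^g-t_n\mathbf 1\in A_g$, and its tracking error has limit superior at most $P\{\max_kV_k\ge L/(1+L)\}$. This bound tends to zero as $L\to\infty$, so the infimum of the tracking error over $A_g$ tends to zero. □

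We now pass to coordinates based on a small simplex inside $O$. Fix $p\in O$, and put
$$q=p+\kappa\mathbf 1,\qquad Qv=\frac{(\mathbf 1\cdot v)q-v}{G\kappa},\qquad U=QV.$$
The map $Q$ preserves coordinate sums, and $Q^{-1}u=(\mathbf 1\cdot u)q-G\kappa u$. Choose $\kappa>0$ so small that all $q_g<1$ and $Q^{-1}\Delta\subset O$. Let $\Sigma$ be the interior of $Q^{-1}\Delta$. Since $QO$ is a neighborhood of $\Delta$ in the hyperplane,
$$P\{U\in C\}>0\quad\text{for every open cone }C\subset\mathbb R^G\text{ whose closure meets }\Delta.\tag{3}$$

The rows of $Q$ lie in $-A$. By Lemma 5.2 they are tracked by the rows of some matrices $Q_n$. Put $U_n=Q_nW_n$. For $\tau\in\{\pm1\}^G$, let $C_\tau$ be the open orthant with signs $\tau$. By (3) and (F1), for large $n$ the vector $U_n$ visits every $C_\tau$ with $\tau\ne-\mathbf 1$.

It follows that $Q_n$ is invertible for large $n$. Otherwise $z\cdot U_n\equiv0$ for some $z$ with a positive coordinate, although $z\cdot u>0$ throughout one of the visited orthants.

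Consequently, for $(U,U_n)$, each $e_g$ tracks itself, and every member of the open cone
$$\Gamma=\{c:Q^{\mathsf T}c\in A\cup-A\}$$
is tracked. This cone contains $e_i-te_j$ whenever $i\neq j$, $t>0$ and $m=q_i-tq_j\ne0$. Indeed, $G\kappa Q^{\mathsf T}(e_i-te_j)$ has $i$th coordinate $m-1<0$, $j$th coordinate $m+t>0$, and all other coordinates equal to $m$.

**Lemma 5.3.** *Let $c\in\Gamma$ have both positive and negative coordinates. For $(U,U_n)$, it is tracked by vectors whose coordinates have the same signs as those of $c$, including the zeros.*

*Proof.* Suppose first that $c$ has no zero coordinate. Let $\sigma$ be its sign vector, and let $c_n$ track it. Fix $\tau\ne\pm\sigma$. Since $\sigma$ is not constant, there are $i,j$ with $\tau_i=\sigma_i$, $\tau_j\ne\sigma_j$ and $\sigma_i\ne\sigma_j$. Then $\tau_i=\tau_j$. After replacing $\tau$ by $-\tau$ if necessary, the closure of $C_\tau$ contains $e_i$ and $e_j$, where $c$ has opposite signs.

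By (3) and (F1), $c_n$ eventually takes both signs on $C_\tau$. It therefore lies in the closure of neither $C_\tau$ nor $C_{-\tau}$. A vector with a zero coordinate lies in two adjacent closed orthants, so eventually $c_n\in C_\sigma\cup C_{-\sigma}$. By (3) and (F1) again, $c_n$ is eventually positive somewhere on $C_\sigma$. Thus $c_n\in C_\sigma$.

Now let $I$ be the set of zero coordinates of $c$. For small $t>0$, the vectors $c+t\sum_{k\in I}\sigma_ke_k$, with $\sigma\in\{\pm1\}^I$, lie in $\Gamma$. By the first case, their tracking vectors, restricted to $I$, eventually occupy every open orthant of $\mathbb R^I$. No hyperplane separates these restrictions from the origin. So some convex combination $c_n$ of the tracking vectors vanishes on $I$, and it has the signs of $c$ elsewhere.

On $\{|c\cdot U|>t|U|\}$, all the perturbed vectors give $U$ the same sign as $c$ does. The tracking error of $c_n$ thus has limit superior at most $P\{0<|c\cdot U|\le t|U|\}$. Let $t\downarrow0$, and take the infimum over vectors with the signs of $c$. □

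### 5.2 Recovering the Posterior Probabilities

**Lemma 5.4.** *There are invertible matrices $T_n$ such that $T_nW_n/|T_nW_n|\to V$ in probability on $\{V\in\Sigma\}$.*

*Proof.* Work on $\{V\in\Sigma\}$, where $U$ is positive. Discard the events, of vanishing probability, on which $U_n$ is not positive. Put
$$y_i=\log(U_i/U_G),\qquad y_{n,i}=\log(U_{n,i}/U_{n,G}).$$
The vector $(y_1,\dots,y_{G-1})$ falls in every nonempty open subset of $\mathbb R^{G-1}$ with positive probability.

By Lemma 5.3 and (F2), for $i\ne j$ and every real $t$, the vector $e_i-\exp(t)e_j$ is tracked by vectors $e_i-\exp(\theta_n^{ij}(t))e_j$. In other words, comparing $y_{n,i}-y_{n,j}$ with $\theta_n^{ij}(t)$ reproduces the strict comparison of $y_i-y_j$ with $t$, except with vanishing probability. Write $f_{n,i}=\theta_n^{iG}$.

*Step 1: the thresholds are asymptotically affine.* We claim that for $i,j<G$ and all real $r$, $s$ and $b<b'$,
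$$f_{n,j}(s+b)-f_{n,j}(s)<f_{n,i}(r+b')-f_{n,i}(r)\quad\text{for large }n.\tag{4}$$
If $i\ne j$, choose $t$ with $r-s<t<(r+b')-(s+b)$. The events
$$\{y_i>r,\ y_j<s,\ y_i-y_j<t\},\qquad\{y_i<r+b',\ y_j>s+b,\ y_i-y_j>t\}$$
have positive probability. So (F1) gives
$$f_{n,i}(r)-f_{n,j}(s)<\theta_n^{ij}(t)<f_{n,i}(r+b')-f_{n,j}(s+b),$$
which implies (4). If $i=j$, pass through an intermediate length and another index below $G$. Such an index exists because $G\ge3$.

Let $\gamma_n=f_{n,1}(1)-f_{n,1}(0)$. It is eventually positive, by (4) with $b=0$. For $b>0$, cut $[r,r+b]$ into $k$ equal pieces and $[0,1]$ into $m$ equal pieces. If $b/k>1/m$, each of the $k$ increments of $f_{n,i}$ eventually exceeds each of the $m$ increments of $f_{n,1}$. Hence $f_{n,i}(r+b)-f_{n,i}(r)>k\gamma_n/m$. The inequality is reversed if $b/k<1/m$. Therefore
$$\big(f_{n,i}(r+b)-f_{n,i}(r)\big)/\gamma_n\to b .$$

Rescale the rows of $Q_n$ by positive factors so that $f_{n,i}(0)=0$ for all $i<G$. This does not affect Lemma 5.3. Now $f_{n,i}(r)/\gamma_n\to r$ for every real $r$. Applying this on finite grids gives $y_{n,i}/\gamma_n\to y_i$ in probability.

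*Step 2: $\gamma_n\to1$.* Since $\Gamma$ is open, it contains some $c=c_1e_1+c_2e_2-e_G$ with $c_1,c_2>0$. By Lemma 5.3, $c$ is tracked by vectors $c_n$ of the same form. For $i=1,2$, put $z_i=c_i\exp(y_i)$ and $z_{n,i}=c_i\exp(y_{n,i}/\gamma_n)$, so that $z_n\to z$ in probability. The sign of $c\cdot U$ is that of $z_1+z_2-1$. The sign of $c_n\cdot U_n$ is that of $F_n(z_n)-1$, where
$$F_n(\zeta)=w_{n,1}\zeta_1^{\gamma_n}+w_{n,2}\zeta_2^{\gamma_n},\qquad w_{n,i}=c_{n,i}c_i^{-\gamma_n}>0.$$

Fix $\zeta\in(0,\infty)^2$ with $\zeta_1+\zeta_2<1$. The event $\{z_1>\zeta_1,\ z_2>\zeta_2,\ z_1+z_2<1\}$ has positive probability. By (F1) and monotonicity, $F_n(\zeta)<1$ eventually. In the same way, $\zeta_1+\zeta_2>1$ implies $F_n(\zeta)>1$ eventually.

Average each inequality with the one for $(\zeta_2,\zeta_1)$. In terms of
$$\mu_\gamma(\zeta)=\big((\zeta_1^\gamma+\zeta_2^\gamma)/2\big)^{1/\gamma},\qquad r_n=(w_{n,1}+w_{n,2})^{-1/\gamma_n},$$
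we get $\mu_{\gamma_n}(\zeta)<r_n$ in the first case and $\mu_{\gamma_n}(\zeta)>r_n$ in the second. By homogeneity, $\mu_{\gamma_n}(\zeta)/r_n\to1$ whenever $\zeta_1+\zeta_2=1$.

Taking $\zeta=(1/2,1/2)$ gives $r_n\to1/2$. Hence $\mu_{\gamma_n}(1/4,3/4)\to1/2=\mu_1(1/4,3/4)$. This power mean is strictly increasing in $\gamma$, so $\gamma_n\to1$.

Thus $y_{n,i}\to y_i$ and $U_n/(\mathbf 1\cdot U_n)\to U$ in probability on $\{V\in\Sigma\}$. Take $T_n=Q^{-1}Q_n$. □

The next lemma extends the convergence beyond $\Sigma$, and uses the nonnegativity of the multipliers to restrict $T_n$.

**Lemma 5.5.** *There are diagonal matrices $H_n$ with positive diagonal entries such that $H_nW_n/|H_nW_n|\to V$ in probability.*

*Proof.* Let $A'$ consist of the members of $A$ that vanish somewhere on $\Sigma$. Each takes both signs there. We first prove that for $v\in\Delta$ and $|z|=1$,
$$(a\cdot v)(a\cdot z)\ge0\text{ for all }a\in A'\quad\Longrightarrow\quad z=v.\tag{5}$$

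Take $p\in\Sigma$ with $p\ne v$. Let $a\ne0$ have at most three nonzero coordinates and satisfy $a\cdot p=0$. Up to sign, $a$ has exactly one positive coordinate, say the $g$th. Then $a+t(e_g-p_g\mathbf 1)\in A'$ for all $t>0$, so the inequality in (5) also holds for $a$.

Choose $i,j$ such that $(v_i,v_j)$ and $(p_i,p_j)$ are linearly independent. For any third index $k$, consider the plane of vectors $a$ supported on $\{i,j,k\}$ with $a\cdot p=0$. On this plane $a\cdot v$ is a nonzero linear form, and its product with $a\cdot z$ is nonnegative. So $a\cdot z$ is a nonnegative multiple of it. This means that $z=bv+b'p$ on $\{i,j,k\}$, with $b\ge0$.

Coordinates $i$ and $j$ determine $b$ and $b'$, so $z=bv+b'p$ in all coordinates. Repeating the argument with a point of $\Sigma$ outside the span of $v$ and $p$ shows that $b'=0$. Then $b=1$, which proves (5).

Let $Z_n=T_nW_n/|T_nW_n|$. For $a\in A'$, take $a_n$ from Lemma 5.2 and put $\tilde a_n=T_n^{-\mathsf T}a_n$. The signs of $\tilde a_n\cdot Z_n$ and $a_n\cdot W_n$ agree. So Lemma 5.4 and (F3) give
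$$\tilde a_n/|\tilde a_n|\to a/|a|.\tag{6}$$

Every subsequence has a further subsequence along which, almost surely, $(a\cdot V)(a_n\cdot W_n)\ge0$ eventually for each $a$ in a countable dense subset of $A'$. By (5) and (6), the only limit point of $Z_n$ along it is $V$. Hence $Z_n\to V$ in probability on the whole space.

Because $a$ and $a_n$ lie in the same orthant,
$$(a\cdot e_k)(\tilde a_n\cdot T_ne_k)=(a\cdot e_k)(a_n\cdot e_k)>0 .$$
By (5) and (6), $T_ne_k/|T_ne_k|\to e_k$. With $H_n=\operatorname{diag}(|T_ne_k|)$, the matrix $T_nH_n^{-1}$ therefore tends to the identity, and the lemma follows. □

A diagonal map is a change of prior probabilities. The last step excludes it, using the fact that the $g$th coordinate of $\ell^g$ is fixed at one.

**Theorem 5.6.** *If $G\ge3$, the distribution is nondegenerate, and $(W_n)$ is adequate, then $\mathcal E(W_n)\to0$.*

*Proof.* Write $H_n=\operatorname{diag}(d_{n,k})$ and $Z_n=H_nW_n/|H_nW_n|$. Fix groups $g\ne h$ and a point $p\in O$. Choose $\Lambda$ with
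$$\ell^k=\frac{e_k-p_k\mathbf 1}{1-p_k}\qquad(k=g,h),$$
and with the other multipliers so large that $\ell^k\cdot p<0$ for all other groups.

Both $\ell^g$ and $\ell^h$ vanish at $p$, and $\ell^g,\ell^h,\mathbf 1$ are linearly independent. So $(\ell^g\cdot v,\ell^h\cdot v)$ takes all small values as $v$ ranges over a neighborhood of $p$. For each of the pairs $\{g,0\}$, $\{h,0\}$ and $\{g,h\}$, we can thus find a ball in $O$ on which these two scores exceed all others and their difference takes both signs.

Take $\Lambda_n$ from Lemma 5.1 and put $m_n^k=H_n^{-1}\ell_n^k$. The scores $m_n^k\cdot Z_n$ and $\ell_n^k\cdot W_n$ differ by a common positive factor. By Lemma 5.5 and (F3) on the three balls, the directions of $m_n^g$, $m_n^h$ and $m_n^g-m_n^h$ converge to those of $\ell^g$, $\ell^h$ and $\ell^g-\ell^h$.

The $k$th coordinate of $d_{n,k}m_n^k$ is one, so $d_{n,k}m_n^k\to\ell^k$ for $k=g,h$. Moreover, $m_n^g-m_n^h$ is a positive multiple of
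$$t_n\,d_{n,g}m_n^g-(1-t_n)\,d_{n,h}m_n^h,\qquad t_n=\frac{d_{n,h}}{d_{n,g}+d_{n,h}}.$$
For any limit point $t$ of $t_n$, the nonzero vector $t\ell^g-(1-t)\ell^h$ is therefore proportional to $\ell^g-\ell^h$. This forces $t=1/2$.

Thus $d_{n,g}/d_{n,h}\to1$ for every pair, and $|Z_n-W_n|\to0$ uniformly. So $W_n\to V$ in probability and, by boundedness, in $L_1$. □

### 5.3 Characterization of Consistency

For $G=2$, let $X'$ be an independent copy of $X$, and define
$$\rho(W)=E\big[(\eta_1(X')-\eta_1(X))_+\,I_{\{W_1(X')<W_1(X)\}}\big].$$
For a score without ties, this is the excess ranking risk of [4], up to a constant factor.

**Theorem 5.7.** *Let the inputs $W_n$ be tie-free and independent of $D_n$.*

*(a) Let $G\ge3$ and let the distribution be nondegenerate. Then (DAMIP) is strongly consistent at all positive limits if and only if $\mathcal E(W_n)\to0$ almost surely.*

*(b) Let $G=2$, let the distribution be arbitrary, and let the inputs have positive coordinates. Then (DAMIP) is strongly consistent at all positive limits if and only if $\rho(W_n)\to0$ almost surely.*

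*In both cases, necessity holds for every method that selects a rule from $\mathcal C(W_n)$, and it needs no assumption on the inputs.*

*Proof.* There are countably many rational limits. Since $B^\dagger(\alpha)>0$, a consistent method falls back on reserving everything only finitely often. Strong consistency at all positive limits therefore makes $(W_n)$ adequate almost surely. Part (a) now follows from Theorems 4.4 and 5.6.

*Necessity in (b).* Let $t\in(0,1)$, and take $\lambda_{21}=t/(1-t)$ and $\lambda_{12}=(1-t)/t$. The unique maximizing action is $1$ when $\eta_1>t$ and $2$ when $\eta_1<t$. Every rule in $\mathcal C(W_n)$ takes action $1$ on an upper set of values of $W_{n,1}$. So Lemma 5.1 gives
$$P\{\eta_1(X)<t<\eta_1(X'),\ W_{n,1}(X')<W_{n,1}(X)\}\to0 .$$
Integration over $t$ gives $\rho(W_n)\to0$.

*Sufficiency in (b).* Fix a positive $\alpha$ and $t>0$. Mix an optimal rule with reserved judgment and a still smaller amount of guessing. This gives a rule $\psi$ that uses all three actions and has $M(\psi)<\alpha$ and $B(\psi)>B^\dagger(\alpha)-t$.

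The law of $W_{n,1}$ on $(0,1)$ has no atoms. Choose $0<a<b<1$ with $P\{W_{n,1}>b\}=E\psi(1|X)$ and $P\{W_{n,1}<a\}=E\psi(2|X)$. The multipliers $\lambda_{21}=b/(1-b)$ and $\lambda_{12}=(1-a)/a$ give a rule $\psi_n\in\mathcal C(W_n)$ with exactly these allocation regions.

Let $u$ and $v$ be the positive and negative parts of $\psi(1|\cdot)-\psi_n(1|\cdot)$. They take values in $[0,1]$ and have a common mean $m$. Put $J=E\,\eta_1(u-v)$, so that $J\le m$. Since $u(X')v(X)>0$ implies $W_{n,1}(X')<W_{n,1}(X)$,
$$mJ=E\big[(\eta_1(X')-\eta_1(X))\,u(X')v(X)\big]\le\rho(W_n).$$
Hence $J\le\sqrt{\rho(W_n)}$. In passing from $\psi$ to $\psi_n$, the number $J$ is both the loss of benefit from action $1$ and the increase in $M^{21}$. Action $2$ is symmetric, so
$$M(\psi_n)\le M(\psi)+\sqrt{\rho(W_n)},\qquad B(\psi_n)\ge B(\psi)-2\sqrt{\rho(W_n)}.$$
By Lemma 4.1 with $\delta=n^{-2}$, almost surely $\psi_n$ is eventually feasible and $\liminf B(\phi_n)\ge B^\dagger(\alpha)-t$. Let $t\downarrow0$ and conclude as in Theorem 4.4. □

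An error of a given size is always exposed by a fixed finite list of limits.

**Corollary 5.8.** *Let $G\ge3$, let the distribution be nondegenerate, and let $t>0$. There are $\kappa>0$ and finitely many positive limit matrices with the following property. If $\mathcal E(W)\ge t$, then at one of these matrices $\alpha$, every rule in $\mathcal C(W)$ either exceeds a limit by at least $\kappa$ or has benefit at most $B^\dagger(\alpha)-\kappa$.*

*Proof.* Enumerate the positive rational matrices. If the claim failed for $\kappa=1/n$ and the first $n$ matrices, for every $n$, we would obtain an adequate sequence with $\mathcal E(W_n)\ge t$. This contradicts Theorem 5.6. □

## 6 Normal Models and Prior Probabilities

Suppose that the priors are positive and the group densities are positive and continuously differentiable. If the map $x\mapsto(\log(\eta_g(x)/\eta_G(x)))_{g<G}$ has rank $G-1$ at one point, it is open near that point, and the distribution is nondegenerate. The simulations in [2] use three bivariate normal groups, with inputs from linear discriminant functions.

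**Equal covariances.** In configurations $E1$–$E5$, the fitted posterior vector converges to $\eta$ uniformly on compact sets, almost surely. For $c\ne0$, the function $c\cdot\eta$ is analytic and not identically zero. Proposition 4.5 shows that the method is strongly consistent at all positive limits, even when one sample is used for both stages.

**Unequal covariances.** In $U1$–$U3$, the function $\log(\eta_2/\eta_3)$ is affine and nonconstant, while $\log(\eta_1/\eta_3)$ is quadratic with nonsingular Hessian. So the rank condition holds. The fitted log odds converge to affine functions, and the input error therefore has a positive limit. By Theorem 5.7, no method of choosing the multipliers is strongly consistent at all positive limits.

**Incorrect priors.** Let the input use the true densities with incorrect positive priors. For two groups the ranking is unchanged, so a tie-free input of this kind remains consistent. For three or more groups and a nondegenerate distribution, $\mathcal E(W)>0$, and Corollary 5.8 gives limits at which consistency fails. The insensitivity to priors observed in [2, Section 5.2] thus cannot hold exactly at all limits.

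## 7 Conclusion and Discussion

The constrained discriminant model is universally strongly consistent at positive limits without knowledge of the Bayes rule, once ties are removed. What it requires of its input depends on the number of groups. With two groups, the multipliers correct any strictly increasing distortion of the posterior probability. With three or more groups and a nondegenerate distribution, no persistent distortion can be corrected at all limits. This restriction comes from the form of Anderson's rule, so it applies equally to the linear programming approximation of [12].

The converse has three limitations. It concerns the family of all positive limits, and an incorrect input may be optimal at one particular limit matrix. It does not cover posterior vectors confined to a lower-dimensional set, as happens for smooth models with $d<G-1$. Finally, Corollary 5.8 does not say how $\kappa$ depends on $t$. A sharp bound on $\kappa$ would transfer lower bounds for posterior probability estimation to this model.
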